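# Sharp limits of normality identification based on conditional covariance matrices and the 20/60/20 split

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a $k$-dimensional random vector, with finite second moments and no mass on hyperplanes, whose conditional covariance matrices on the 20/60/20 split take their Gaussian values for every linear benchmark. We show that each standardised linear combination of its margins is within $C/\log k$ of the standard normal law in Kolmogorov distance. We also construct an example with exactly normal margins that attains this order. Such examples exist for any fixed finite set of quantile levels that omits the median, even if conditional moments up to any fixed order are matched. If the median is one of the levels, the bound improves to $Ck^{-1/3}$, which is the exact order for the 50/50 split. As an application, we obtain a non-Gaussian bivariate law with normal margins under which the 20/60/20 test statistics keep their null limit for every fixed loading factor.

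**Keywords:** conditional covariance, 20/60/20 rule, Gaussian copula, multivariate normality, characterisation of distributions, Radon transform

## 1. Introduction

Conditional covariance matrices describe how dependence changes between the tails and the centre of a population. When the population is normal and is ranked by a linear benchmark, these matrices are given by an explicit formula and coincide on a split close to 20/60/20, see Jaworski and Pitera (2016, 2017). This is the basis of the univariate normality test of Jelito and Pitera (2021) and of the Gaussian dependence test of Woźny et al. (2024).

To support their approach, Woźny et al. (2024, Theorem 1) recall from Jaworski and Pitera (2020) that conditional covariance matrices determine a distribution up to a shift. That result uses all benchmarks and all quantile levels, while the test uses two levels. Their Remark 4 proposes comparing the full $k\times k$ matrices, again at two levels. It is therefore natural to ask how much any procedure of this kind could certify, even with all benchmarks and no sampling error.

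In this paper we answer this question in terms of the distance from normality of the worst linear combination of the margins. The key result is the example in Theorem 1. It has normal margins and exactly Gaussian conditional moments, up to a given order, for all benchmarks on a given finite split that omits the median. Nevertheless, the normalised sum of its first two margins is at distance at least $c/\log k$ from normal. Theorem 2 gives the matching upper bound for vectors with finite second moments and no mass on hyperplanes, and shows that a single level is enough for it. Thus, further levels and higher moments can improve only the constant. The exception is the median, which gives a polynomial rate.

Let us comment on related work. We know of no earlier estimate of this error for a fixed finite split. Bieniek et al. (2026) study the rigidity of the 20/60/20 rule with respect to the dispersion measure, keeping the Gaussian law fixed. Nagy (2021) showed that halfspace depth does not determine a distribution. Cuesta-Albertos et al. (2007) and Cholaquidis (2026) consider complete projections in a restricted set of directions, and the latter obtains a sharp logarithmic modulus in the observation error. In our setting all directions are observed without error, the levels are restricted, and the logarithm is that of the dimension.

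Several ingredients of the proofs are known. Concentration of the norm makes a random projection nearly normal, see Sudakov (1978) and Diaconis and Freedman (1984). Logarithmic stability for parabolic equations with lateral data is studied in Klibanov (2006); we prove the version we need directly. Hiding a moment-matching perturbation along one direction is familiar from Diakonikolas et al. (2017). Such a perturbation is only approximately invisible, and our main task is to make it exactly invisible at a cost polynomial in $k$.

The paper has the following structure. Section 2 introduces the notation, Section 3 states the main results, and Section 4 applies them to goodness-of-fit testing. All proofs are collected in Appendix A.

## 2. Preliminaries

Let $k\ge2$. We call a random vector $X$ in $\mathbb R^k$ *regular* if it has finite second moments and gives probability zero to each affine hyperplane. Its covariance matrix $\Sigma$ is then invertible. A *loading factor* $\alpha\ne0$ defines the *benchmark* $Y=\langle\alpha,X\rangle$ and the quantile sets
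$$A(a,b):=\big(F_Y^{-1}(a),F_Y^{-1}(b)\big),\qquad 0\le a<b\le1 .$$
We write $Z$ for a standard normal variable, $\Phi$ and $\phi$ for its distribution function and density, and $\mathbf i$ for the imaginary unit.

### 2.1. Conditional covariance matrices under normality

Let $v(a,b):=\operatorname{Var}[Z\mid\Phi^{-1}(a)<Z<\Phi^{-1}(b)]$. If $X$ is normal, then
$$\operatorname{Cov}[X\mid Y\in A(a,b)]=\Sigma-(1-v(a,b))\frac{\Sigma\alpha\alpha^\top\Sigma}{\alpha^\top\Sigma\alpha}.\tag{1}$$
For a unique $\tilde q\approx0.198$, these matrices agree on the three cells $A_1:=A(0,\tilde q)$, $A_2:=A(\tilde q,1-\tilde q)$ and $A_3:=A(1-\tilde q,1)$. This is the 20/60/20 rule, see Jaworski and Pitera (2016).

### 2.2. Identification error of a finite split

A *split* is a finite non-empty set $\mathcal Q\subset(0,1)$. Let $\mathcal G_k(\mathcal Q)$ be the class of regular vectors in $\mathbb R^k$ that satisfy (1) for all $\alpha\neq0$ and all $a<b$ in $\mathcal Q\cup\{0,1\}$. With $d_K(U):=\sup_y|\mathbb P[U\le y]-\Phi(y)|$, we define the *identification error*
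$$\varepsilon_k(\mathcal Q):=\sup_{X\in\mathcal G_k(\mathcal Q)}\ \sup_{\alpha\ne0}\ d_K\Big(\frac{Y-\mathbb EY}{\sqrt{\operatorname{Var}Y}}\Big).$$
In financial terms, this is the largest error in a portfolio loss probability that the Gaussian model can make while reproducing all conditional covariance matrices on $\mathcal Q$.

## 3. Distance from normality under Gaussian conditional covariances

We start with the example.

**Theorem 1 (Non-Gaussian dependence with Gaussian conditional moments).** *Let $\mathcal Q$ be a split with $1/2\notin\mathcal Q$, and let $d\ge2$ be an integer. There is $c=c(\mathcal Q,d)>0$ such that, for every $k\ge2$, some vector $X$ in $\mathbb R^k$ with a positive density has the following properties.*

1. *The margins of $X$ are standard normal and uncorrelated.*
2. *For every unit loading factor and every $a\in\mathcal Q$, we have $F_Y^{-1}(a)=\Phi^{-1}(a)$.*
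3. *For every loading factor and all $a<b$ in $\mathcal Q\cup\{0,1\}$, the mixed moments of degree at most $d$ of $X$ given $Y\in A(a,b)$ are the same as for $N_k(0,I)$.*
4. *We have $d_K\big((X_1+X_2)/\sqrt2\big)\ge c/\log k$.*

In particular, $X\in\mathcal G_k(\mathcal Q)$, although its copula is not Gaussian. The next result shows that the order $1/\log k$ is optimal and that the median must be excluded.

**Theorem 2 (Identification error).** *Let $\mathcal Q$ be a split. The following statements hold with constants $c,C>0$ depending only on $\mathcal Q$.*

1. *If $1/2\notin\mathcal Q$, then*
$$\frac c{\log k}\le\varepsilon_k(\mathcal Q)\le\frac C{\log k},\qquad k\ge2 .$$
*For $\mathcal Q=\{\tilde q,1-\tilde q\}$, the upper bound remains valid if (1) is required only on $A_1,A_2,A_3$.*
2. *If $1/2\in\mathcal Q$, then $\varepsilon_k(\mathcal Q)\le Ck^{-1/3}$ for $k\geq 2$. Moreover, $\varepsilon_k(\{1/2\})\ge ck^{-1/3}$ for all sufficiently large $k$.*

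For instance, in sufficiently high dimension the median alone gives a smaller identification error than the other 98 percentiles together.

Let us explain where the rates come from. Identity (1) forces the norm of the standardised vector to concentrate. Consequently, the coordinates orthogonal to a given portfolio act, in a random direction, as Gaussian noise added to it. Varying the loading factor changes the amount of noise, so we observe a diffusion at one point of space. Its initial law can be recovered from this with logarithmic accuracy. Median half-spaces, in contrast, are cones, and they reveal the angular distribution directly.

In the example, we perturb the law of one portfolio by a function with about $\log k$ oscillations. This changes the conditional moments by a large negative power of $k$. We cancel the change exactly with narrow Gaussian components, centred where the axis of the portfolio meets its quantile hyperplanes.

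**Remark 1 (Scope of the results).** The upper bounds require the Gaussian values (1), and we do not claim them when the three matrices are merely equal. The lower bound for the 20/60/20 split covers both requirements. The constants are not optimised. For splits containing the median together with other levels, we do not determine the exact order.

## 4. Consequences for pairwise goodness-of-fit testing

For a bivariate i.i.d. sample of size $n$, let $\hat r_{A_j}$ be the sample covariance of the observations whose benchmark ranks correspond to $A_j$. The statistics of Woźny et al. (2024) are
$$T_n=\tfrac{\sqrt n}{\hat\tau}(\hat r_{A_1}-2\hat r_{A_2}+\hat r_{A_3}),\quad L_n=\tfrac{\sqrt n}{\hat\eta}(\hat r_{A_1}-\hat r_{A_2}),\quad R_n=\tfrac{\sqrt n}{\hat\eta}(\hat r_{A_3}-\hat r_{A_2}),$$
where $\hat\tau$ and $\hat\eta$ are continuous functions of $\alpha$ and the sample covariance matrix. By their Theorem 4, each statistic converges in law to $N(0,1)$ under bivariate normality.

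**Corollary 1.** *Let the sample come from the vector of Theorem 1 with $k=2$, $d=4$ and $\mathcal Q=\{\tilde q,1-\tilde q\}$. Then, for every fixed $\alpha\ne0$, each of $T_n$, $L_n$ and $R_n$ converges in law to $N(0,1)$.*

Hence, against this one alternative, no fixed loading factor gives asymptotic power above the test size.

**Remark 2 (Pairwise and joint testing).** Append $k-2$ independent standard normal margins to this bivariate example. Every pair of margins then satisfies (1) on the 20/60/20 split for all loading factors, but the distance from normality does not decrease with $k$. The gain from dimension in Theorem 2 therefore requires going beyond pairs.

## Appendix A. Auxiliary results and proofs

Constants $c,C>0$ may change from line to line. They depend only on $\mathcal Q$ and $d$, unless stated otherwise, and never on $k$. The letters $\theta$ and $e$ denote unit vectors.

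### A.1. Construction of the example

Let $0<t_1<\dots<t_m$ be the distinct values of $|\Phi^{-1}(a)|$, $a\in\mathcal Q$. Fix an even $D>d$ and set
$$\Pi(p):=\prod_{j=1}^m(t_j^2-p^2)^{D+1},\quad n_0:=\deg\Pi,\quad e:=\frac{e_1+e_2}{\sqrt2},\quad s:=1-\frac1{2k}.$$
Let $\gamma_S$ and $\phi_S$ be the densities of $N_k(0,SI)$ and $N(0,S)$, and let $\gamma:=\gamma_1$.

For a signed density $h$ on $\mathbb R^k$, let $h_\theta$ be the density of its projection on $\theta$, and put
$$G_h(\xi,p):=\int\frac{(\langle x,\xi\rangle-p)_+^{D-1}}{(D-1)!}\,h(x)\,dx,\qquad\text{so that}\quad\partial_p^DG_h(\theta,\cdot)=h_\theta .$$
We call $h$ *invisible* if its moments of degree less than $D$ vanish and $\partial_p^lG_h(\theta,t_j)=0$ for all $\theta$, all $j\le m$ and all $l\le D$.

Every $h$ used below has finite absolute moments of all orders. Also, for each polynomial $P$, the integral of $Ph$ over $\{\langle x,\theta\rangle=p\}$ is continuous in $(\theta,p)$ near $p=\pm t_j$. This follows from the explicit formulas by dominated convergence.

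**Lemma 1.** *If such an $h$ is invisible and $\deg P\le d$, then $Ph$ integrates to zero over every half-space $\{\langle x,\theta\rangle>\pm t_j\}$ and over its boundary.*

*Proof.* The function $G_h$ is homogeneous and of class $C^D$ near the cone $p=t_j|\xi|$, $\xi\ne0$. In the coordinates $(\xi,p-t_j|\xi|)$, we see that all its partial derivatives of order at most $D$ vanish on the cone. Up to sign, those of orders $D-1$ and $D$ are the required integrals of monomials. For $-t_j$, replace $\theta$ by $-\theta$ and take complements. ∎

Suppose that $h$ is invariant under the orthogonal maps fixing $e$. Then $G_h(\theta,p)$ depends on $\theta$ only through $\rho:=\langle\theta,e\rangle$. We define the *signature* of $h$ as the vector-valued function
$$Jh(\rho):=\big(\partial_p^lG_h(\theta,t_j)\big)_{1\le j\le m,\ 0\le l\le D},\qquad\rho\in(-1,1).$$

We use two kinds of building blocks. A *polynomial block* is a function $P(\partial_e,\Delta)\gamma_s$, where $P$ is a polynomial. We call a polynomial *controlled* if its degree and coefficients are bounded by a constant. A polynomial block is controlled if $P$ is.

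**Lemma 2.** *A controlled polynomial block satisfies $|h|\le Ck^C\gamma$. Such a block can be chosen with any prescribed controlled polynomial signature. At the same time, the Taylor polynomial of degree $D-1$ of $\int\exp\langle\xi,x\rangle\, h(x)dx$ can be any controlled polynomial in $\langle\xi,e\rangle$ and $|\xi|^2$ of degree less than $D$ in $\xi$.*

*Proof.* The ratio $h/\gamma_s$ is a controlled polynomial in $\langle x,e\rangle$, $|x|^2$ and $k$. The bound follows from
$$\gamma_s(x)\le2\exp(-|x|^2/(4k))\,\gamma(x).\tag{A.1}$$
The moment generating function is $P(-\langle\xi,e\rangle,|\xi|^2)\exp(s|\xi|^2/2)$, so we may first prescribe its Taylor polynomial. Since $h_\theta=P(\rho\partial_p,\partial_p^2)\phi_s$, the resulting signature is a controlled polynomial.

We then add blocks $\Delta^{D/2}\partial_e^iP_i(\Delta)\gamma_s$. Their moments of degree less than $D$ vanish, and they have $G=\rho^i\partial_p^iP_i(\partial_p^2)\phi_s$. Here $P_i(\partial_p^2)\phi_s$ can be any even polynomial times $\phi_s$. By Hermite interpolation at the points $\pm t_j$, we can therefore prescribe the coefficient of $\rho^i$ in the signature. All choices are uniform in $s\in[3/4,1]$. ∎

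Next, let $H_i$ be the monic Hermite polynomials. For an integer $N\ge D$ and $S_1\in(0,1/2]$, a *mixture block* is a function
$$h(x)=\sum_{a\in\{\pm t_1,\dots,\pm t_m\}}\sum_{i=0}^{n_0}\int_0^{S_1}w_{a,i}(S)\,H_i\Big(\frac{\langle x,e\rangle-a}{\sqrt S}\Big)\gamma_S(x-ae)\,dS$$
whose *size* $\sup_{a,i,S}|w_{a,i}(S)|S^{-N}$ is finite. The projection of a single term is
$$(-\rho\,\partial_u)^i\int_0^{S_1}w_{a,i}(S)S^{i/2}\phi_S(u)\,dS,\qquad u:=p-a\rho .\tag{A.2}$$
In particular, the signature does not depend on $k$. The next lemma provides the positive mass that will absorb our signed corrections.

**Lemma 3.** *There are $N$, $S_1$, $c_0>0$ and weights, all independent of $k$, which define a mixture block $\beta$ with two properties. The signature $J\beta$ extends to an entire function, and $|h|\le\beta$ a.e. for every mixture block $h$ of size at most $c_0$.*

*Proof.* Let $E_n(u):=\operatorname{sgn}(u)u^n/n!$ and $I_n(u):=\int_0^{S_1}\frac{(-S/2)^n}{n!}\phi_S(u)dS$. Write $\equiv$ for equality modulo entire functions. The heat equation gives $I_0''\equiv-2\delta_0$ and $I_n''\equiv I_{n-1}$. Hence $I_n\equiv-E_{2n+1}$.

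Fix a centre $a$ and expand $\Pi(u+a\rho)=\sum c_{il}\rho^iu^l$, where $i+l$ is even. Consider the block $\int_0^{S_1}\omega(S,y)\gamma_S(x-ae)dS$, where $y=(\langle x,e\rangle-a)/\sqrt S$ and
$$\omega(S,y):=\sum_{i,l}c_{il}\frac{(2N+D+1+l)!}{(2N+D+1)!}\cdot\frac{(-1)^iN!\,S^{N+l/2}}{(-2)^{(i+l)/2}\,(N+\frac{i+l}2)!}\,H_i(y).$$
By (A.2), its projection is, modulo an entire function of $(\rho,p)$, a constant multiple of
$$\sum_{i,l}c_{il}\,(2N+D+1+l)!\,\rho^iE_{2N+1+l}(u)=\partial_p^D\big[\Pi(p)|u|^{2N+D+1}\big].$$
Integrating each term $D$ times in $u$, we get $G\equiv\text{const}\cdot\Pi(p)|u|^{2N+D+1}$. Since $\Pi$ has a zero of order $D+1$ at each $t_j$, the signature is entire.

The terms of $\omega$ with $l=0$ sum to $S^NP_N(y)$, where
$$P_N(y)=\sum_{i\text{ even}}\frac{c_{i0}\,N!}{(-2)^{i/2}(N+i/2)!}H_i(y).$$
As $N\to\infty$, the polynomial $P_N(\sqrt{2N}z)$ converges coefficientwise to
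$$\Pi(\mathbf iaz)=\prod_j(t_j^2+a^2z^2)^{D+1}.$$
The limit is positive and has degree $n_0$. We may thus fix $N$ such that $P_N(y)\ge c(1+|y|)^{n_0}$ for all centres. The terms with $l\ge1$ are bounded by $CS^{N+1/2}(1+|y|)^{n_0}$. Hence $\omega\ge cS^N(1+|y|)^{n_0}$ if $S_1$ is small. The sum of these blocks over all centres is the required $\beta$. ∎

From now on $N$ and $S_1$ are fixed, and $K:=2N+2D+2$. Let $\Omega$ be the open rhombus with vertices $\pm1,\pm\mathbf i\sqrt3$. Let $\mathcal B$ be the space of functions $g$ with $m(D+1)$ components that are analytic in $\Omega$, continuous on $\overline\Omega$, real on $(-1,1)$, and satisfy
$$\|g\|:=\sup_\Omega|g(\rho)|\,|1-\rho^2|^{-K}<\infty .$$

Suppose that $g$ is real on $(-1,1)$, and is analytic and bounded by $1$ on $|\rho|\le4$. Then, for every $n$,
$$g=P+g^*,\qquad\deg P\le n+2K,\qquad\|g^*\|\le C2^{-n},\tag{A.3}$$
where the coefficients of $P$ are bounded by $C$. Indeed, subtract the Hermite interpolant at $\pm1$, divide by $(1-\rho^2)^K$, and truncate the Taylor series at degree $n$, noting that $|\rho|<2$ on $\overline\Omega$.

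The following lemma is the main step of the construction.

**Lemma 4.** *For every $g\in\mathcal B$ with $\|g\|\le1$ there is a mixture block $h$ of size at most $C$ such that $g-Jh$ is a controlled polynomial.*

*Proof. Step 1: splitting between the two vertices.* Apply Cauchy's formula on $\partial\Omega$. On the two edges meeting at $1$, the kernel $1/(\zeta-\rho)$ equals $1/(z-z')$, where $z=1-\rho$, $z'=1-\zeta$ and $\arg z'=\pm\pi/3$. On these edges $|g(\zeta)|\le C|z'|^K$. We use
$$\frac1{z-z'}=-\sum_{l<K-1}\frac{z^l}{z'^{\,l+1}}+\frac{z^{K-1}}{z'^{\,K-1}(z-z')},$$
and treat the other two edges symmetrically. This gives
$$g(\rho)=g_+(1-\rho)+g_-(1+\rho)+\text{a controlled polynomial}.$$
The functions $g_\pm$ are analytic in $|\arg z|<\pi/3$ and are $O(|z|^{K-1})$ in each smaller sector. By Cauchy's estimates, $|g_\pm^{(l)}(z)|\le C|z|^{K-1-l}$ for $l\le2D$ and $|\arg z|\le0.3\pi$.

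*Step 2: isolating one level.* Fix $j$ and a sign, and let $a=\pm t_j$ and $u=p-a\rho$. At $p=t_j$ we have $u=t_j(1\mp\rho)>0$. Let $\Pi_j$ be $\Pi$ without its $j$th factor. For $u>0$ put
$$F(\rho,p):=\Pi_j(p)\sum_{l=0}^D(p-t_j)^lb_l(u).$$
We require $\partial_p^lF(\rho,t_j)$ to equal the $(j,l)$ component of $g_\pm(1\mp\rho)$ for each $l\le D$. This system is triangular with diagonal entries $l!\,\Pi_j(t_j)\ne0$. It determines each $b_l$ as a linear combination of derivatives, of order at most $D$, of the components of $g_\pm(u/t_j)$.

Substitute $p=u+a\rho$ in the sum, expand it in powers of $\rho$, and extend the coefficient of $\rho^i$ to $u<0$ with parity $(-1)^i$. Since $\Pi_j$ is even, the extended $F$ has the form
$$F=\sum_{i\le n_0}\rho^iB_i(u),\qquad B_i(-u)=(-1)^iB_i(u).$$
It is still $\Pi_j(p)$ times a $C^D$ function. Therefore its $p$-derivatives of order at most $D$ vanish at all other levels $t_{j'}$. Each $B_i$ extends analytically from $u>0$ to the sector $\Gamma:=\{|\arg u|\le0.3\pi,\ 0<|u|\le20t_m\}$, where $|B_i^{(D)}(u)|\le C|u|^{2N+1}$.

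*Step 3: Gaussian representation.* Fix $i$, and let $b$ be the $i$-fold primitive of $(-1)^iB_i^{(D)}$ from $0$. It is even on the real line, and $|b(u)|\le C|u|^{2N+1+i}$ on $\Gamma$. For real $0<|u|<20t_m$, Cauchy's formula gives
$$b(u)=\frac1{2\pi\mathbf i}\oint\frac{b(\sqrt\zeta)}{\zeta-u^2}\,d\zeta,$$
where the contour is the boundary of $\{z^2:z\in\Gamma\}$. The circular arc contributes a function analytic in $|u|<20t_m$.

On the two straight edges $\arg\zeta=\pm0.6\pi$, so $(u^2-\zeta)^{-1}=\int_0^\infty\exp(\lambda\zeta-\lambda u^2)\,d\lambda$. These edges therefore contribute
$$\int_0^\infty W(\lambda)\exp(-\lambda u^2)\,d\lambda,\qquad|W(\lambda)|\le C(1+\lambda)^{-N-(3+i)/2}.$$
The part with $\lambda\le1/(2S_1)$ is entire in $u$. In the remaining part we substitute $\lambda=1/(2S)$ and set
$$w_{a,i}(S):=\sqrt{\pi/2}\,S^{-(3+i)/2}\,W(1/(2S)).$$
This weight is real by conjugation symmetry, and it is bounded by $CS^N$.

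By (A.2), the corresponding term has projection $\rho^i(B_i^{(D)}(u)+A(u))$. Here $A$ is analytic in $|u|<20t_m$ and bounded by $C$ on $|u|\le10t_m$. Integrating $D$ times gives $G=\rho^i(B_i(u)+\tilde A(u))$, where $\tilde A$ has the same properties. Indeed, the integration constants are bounded by absolute moments of the projection at $\rho=1$.

*Step 4: iteration.* Summing over $i$, $j$ and both signs, we obtain a mixture block $h$ of size at most $C$ such that $g-Jh$ is analytic and bounded by $C$ on $|\rho|\le4$. By (A.3) with a large fixed $n$, we have $g=Jh+P+g^*$ with $P$ controlled and $\|g^*\|\le1/2$. We repeat the construction for $g^*$, and so on. The weights and the polynomials form geometrically convergent series, and the degree bound does not change. ∎

It remains to restore the margins.

**Lemma 5.** *Let $g\in C^{D+1}(\mathbb R)$ be a projection of an invisible function. Suppose that $|g^{(l)}(p)|\le C(1+|p|)^C\phi_s(p)$ for $l\le D+1$. Then there is an invisible $\tilde h$ with $|\tilde h|\le Ck^C\gamma$, whose first margin is $g$ and whose other margins vanish.*

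*Proof.* The class of functions bounded by $C(1+|p|)^C\phi_s$ contains the decaying primitive of each of its members with integral zero. By invisibility, $g=G^{(D)}$, where $G$ belongs to this class and vanishes to order $D+1$ at each $\pm t_j$. Thus $G/\Pi\in C^D$. Choose a controlled polynomial $P$ such that $P\phi_s$ and $G/\Pi$ have the same moments up to degree $n_0$. Then
$$G=\Pi\,\Psi^{(n_0+1)}+\Pi P\phi_s,$$
where $\Psi$ and its derivatives up to order $D+n_0+1$ belong to the same class.

Under projection, $\Delta$ becomes $\partial_p^2$, and $\mathcal E\psi:=\operatorname{div}(x\psi)$ becomes $\partial_p(p\psi_\theta)$. Write $\Pi(p)=\sum_l\pi_lp^{2l}$ and set
$$L:=\Delta^{D/2}\sum_l\pi_l\,(\mathcal E-1)\cdots(\mathcal E-2l)\,\Delta^{n_0/2-l}.$$
Then $(L\psi)_\theta=\partial_p^D(\Pi\psi_\theta^{(n_0)})$. For $\psi(x):=\Psi'(x_1)\prod_{i\ge2}\phi_s(x_i)$, the function $L\psi$ is therefore invisible. Its first margin is $\partial_p^D(\Pi\Psi^{(n_0+1)})$, and its other margins vanish.

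Write the even and odd parts of $\Pi P\phi_s$ as $P_0(\partial_p^2)\phi_s$ and $\partial_pP_1(\partial_p^2)\phi_s$. Both are divisible by $\Pi$. Hence
$$\tilde h:=L\psi+\Delta^{D/2-1}\partial_1^2P_0(\Delta)\gamma_s+\Delta^{D/2}\partial_1P_1(\Delta)\gamma_s$$
is invisible and has the required margins. Finally, $|\tilde h|\le Ck^C(1+|x|)^C\gamma_s$, and (A.1) applies. ∎

**Proof of Theorem 1.** Let $r:=t_1/20$ and let $M\ge D$ be an integer. Define
$$f(y):=\tfrac12\phi(t_1)\operatorname{sgn}\sin\big((M+1)\arccos(y/r)\big)\quad\text{for }|y|\le r,$$
and $f(y):=0$ otherwise. By the Fourier series of the square wave, $f$ is orthogonal to all polynomials of degree less than $M$. Taylor expansion then gives
$$\Big|\int f(y)F(y)\,dy\Big|\le C2^{-M}\sup_{|y|\le2r}|F(y)|\tag{A.4}$$
for every $F$ analytic on the complex disc $|y|\le2r$. Put $h_0(x):=f(\langle x,e\rangle)\gamma(x)/\phi(\langle x,e\rangle)$. Then $|h_0|\le\gamma/2$, the projection of $h_0$ on $e$ is $f$, and its moments of degree less than $D$ vanish.

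First, we estimate the signature. Let $\Psi_0:=\phi$ and $\Psi_n(z):=\int_z^\infty\Psi_{n-1}$. The components of $Jh_0$ are
$$(-1)^l\int f(y)\,(1-\rho^2)^{(D-1-l)/2}\,\Psi_{D-l}(z)\,dy,\qquad z=\frac{t_j-\rho y}{\sqrt{1-\rho^2}} .$$
The kernel is analytic for $\rho\in\overline\Omega\setminus\{\pm1\}$ and complex $|y|\le2r$. As $\rho\to\pm1$ in $\overline\Omega$, we have $|z|\ge c|1-\rho^2|^{-1/2}$ and
$$|\arg z|\le\pi/6+\arcsin(1/10)+o(1)<0.7<\pi/4 .$$
In this sector $|\Psi_n(z)|\le C\exp(-c|z|^2)$ for $n\le D$. Thus the kernel is bounded by $C|1-\rho^2|^K$, and (A.4) yields $\|Jh_0\|\le C2^{-M}$.

Second, we cancel the signature. Fix a small constant $\epsilon_0>0$. By Lemma 3 and (A.3), $J\beta$ is a controlled polynomial plus some $g^*$ with $\|g^*\|\le\epsilon_0$. Given $\delta\in(0,1/2]$, choose $M\le C\log(1/\delta)$ such that $2^{-M}\le\delta$ and $\|Jh_0\|\le\epsilon_0\delta$. No constant below depends on $\delta$.

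Apply Lemma 4, after rescaling, to $g^*+\delta^{-1}Jh_0$. If $\epsilon_0$ is small enough, we obtain a mixture block $h_1$ of size at most $c_0$, so $|h_1|\le\beta$. The signature of $\delta^{-1}h_0+\beta-h_1$ is a controlled polynomial.

The moment generating function of a term in a mixture block is
$$\int_0^{S_1}w_{a,i}(S)\,(\sqrt S\langle\xi,e\rangle)^i\exp\big(a\langle\xi,e\rangle+S|\xi|^2/2\big)\,dS .$$
Its Taylor polynomial of degree $D-1$ is controlled. By Lemma 2, there is therefore a controlled polynomial block $h_2$ such that
$$h:=h_0+\delta(\beta-h_1+h_2)$$
is invisible.

Third, we correct the margins. The margins of $h_0$ vanish except for the first two, which equal $\int f(y)\phi_{1/2}(p-y/\sqrt2)dy$. Using (A.4), (A.2), $N\ge D$ and $S_1\le1/2<3/4\le s$, we see that each margin of $h/\delta$ satisfies the assumptions of Lemma 5. Applying it in each coordinate and summing, we get an invisible $\tilde h$ with the same margins as $h$ and with $|\tilde h|\le Ck^C\delta\gamma$.

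Finally, set $\varrho:=\gamma+h-\tilde h$. Since $\beta-h_1\ge0$, we have
$$\varrho\ge(\tfrac12-Ck^C\delta)\gamma,\qquad\|\varrho-\gamma-h_0\|_{L^1}\le Ck^C\delta .$$
Take $\delta=k^{-C'}$ with a large constant $C'$. Then $\varrho$ is a positive probability density with standard normal margins, and Lemma 1 gives properties 1–3. The function $f$ has constant sign on an interval of length at least $2r/(M+1)$. Hence a vector $X$ with density $\varrho$ satisfies
$$d_K(\langle X,e\rangle)\ge c/M-Ck^C\delta\ge c'/\log k,$$
which is property 4. ∎

### A.2. Bounds on the identification error

The classes $\mathcal G_k(\mathcal Q)$ are affine invariant, so we assume that $X$ is regular with $\mathbb EX=0$ and $\Sigma=I$. We first show that the conditional covariances determine the quantiles and the conditional means.

**Lemma 6.** *Let $a\in(0,1)$ and $t=\Phi^{-1}(a)$. Suppose that (1) holds for all loading factors on $A(0,a)$ and $A(a,1)$. Alternatively, suppose that $a=1-\tilde q$ and that it holds for all loading factors on $A_1,A_2,A_3$. Then, for every $\theta$, the event $B_\theta:=\{\langle X,\theta\rangle>t\}$ satisfies*
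$$\mathbb P[B_\theta]=1-a,\quad\mathbb E[X1_{B_\theta}]=\phi(t)\theta,\quad\mathbb E[XX^\top1_{B_\theta}]=(1-a)I+t\phi(t)\theta\theta^\top.\tag{A.5}$$

*Proof.* For now, define $B_\theta$ with the $a$-quantile $\tau(\theta)$ of $\langle X,\theta\rangle$ in place of $t$. Let $p_j$ and $\mu_j$ be the probabilities and conditional means of the cells. The law of total covariance gives $\sum p_j\mu_j\mu_j^\top=\lambda\theta\theta^\top$, with the same $\lambda$ as in the Gaussian case. Thus each $\mu_j$ is parallel to $\theta$, and $\mathbb E[X1_{B_\theta}]=b(\theta)\theta$ with $b(\theta)>0$.

The event $B_\theta$ maximises $\mathbb E[\langle X,\theta\rangle1_B]$ among events of probability $1-a$. Hence $b(\theta)\ge b(\theta')\langle\theta,\theta'\rangle$. Together with the symmetric inequality, this gives $\log b(\theta)-\log b(\theta')=O(|\theta-\theta'|^2)$, so $b$ is constant.

For two cells we get $\lambda=b^2/(a(1-a))$. For three cells, the lower cell is $B_{-\theta}$ up to a null set, so $\lambda=2b^2/\tilde q$. In both cases $b$ has its Gaussian value $\phi(t)$. Now (1) gives all identities in (A.5), and it remains to show that $\tau(\theta)=t$.

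Take a unit vector $\eta\perp\theta$ and let $\theta'=\theta\cos\epsilon+\eta\sin\epsilon$, with $\epsilon>0$. Put
$$\ell:=\langle X,\theta\rangle-\tau(\theta),\qquad\ell':=\langle X,\theta'\rangle-\tau(\theta'),\qquad\chi:=1_{B_{\theta'}}-1_{B_\theta}.$$
Since $\tau$ is bounded, $|\ell\chi|\le(\ell'-\ell)\chi\le\epsilon|X|+C$. Since $\mathbb E\chi=0$, we also get $\mathbb E|\ell\chi|\le b|\theta'-\theta|^2\le b\epsilon^2$. For any $\nu>0$ it follows that
$$\mathbb E[|X||\ell\chi|]\le\nu b\epsilon+\epsilon(1+C/\nu)\,\mathbb E[|X|^21_{\{|X|>\nu/\epsilon\}}].$$
Hence $\mathbb E[\langle X,\eta\rangle\ell\chi]=o(\epsilon)$. By the identities already proved, this expectation equals $b\sin\epsilon\,(t\cos\epsilon-\tau(\theta))$. Therefore $\tau(\theta)=t$. ∎

Let $V_j$ be $\sqrt j$ times a coordinate of a uniform point on the unit sphere of $\mathbb R^j$. Its density converges to $\phi$ locally uniformly. We can write $Z=R_j^*V_j$, with $R_j^*$ independent of $V_j$ and $j(R_j^*)^2\sim\chi^2_j$. We have
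$$\kappa_j:=\mathbb ER_j^*=1-\tfrac1{4j}+O(j^{-2}),\qquad\mathbb E(R_j^*-1)^2\le C/j .$$
For $j\ge3$, the density of $V_j$ is symmetric and unimodal, so it is at most $1/(2|y|)$ at $y$. It follows that
$$\sup_y|\mathbb P[rV_j\le y]-\mathbb P[V_j\le y]|\le2|r-1|,\qquad r\ge0,\tag{A.6}$$
and the same holds for $Z$.

**Lemma 7.** *Suppose that (A.5) holds for a fixed $t$ and all $\theta$. Then $R:=|X|/\sqrt k$ satisfies $\mathbb E(R-1)^2\le C/k$.*

*Proof.* We have $\mathbb ER^2=1$, so we may assume that $k$ is large. If $t=0$, averaging $\mathbb E\langle X,\theta\rangle_+=\phi(0)$ over $\theta$ gives $\mathbb ER=\kappa_k$, which proves the claim.

Otherwise, taking complements, we may assume $t>0$. Let $g(r):=\mathbb P[rV_k>t]$. Averaging the first identity in (A.5) and the trace of the third gives
$$\mathbb E[(R^2-1)(g(R)-g(1))]=t\phi(t)/k .$$
The function $g$ is non-decreasing, and $g'\ge c$ on $[1/2,2]$. Thus $(r^2-1)(g(r)-g(1))\ge c(r-1)^2$ for all $r\ge0$. ∎

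**Lemma 8.** *Fix $t\in\mathbb R$ and $\delta\in(0,1)$. Let $U$ be independent of $Z$, with mean $0$ and variance $1$. Set*
$$U_s:=\mathrm e^{-s}U+\sqrt{1-\mathrm e^{-2s}}\,Z,\qquad w(s,y):=\mathbb E(U_s-y)_+-\mathbb E(Z-y)_+ .$$
*If $|w(s,t)|+|w_y(s,t)|\le\delta$ for all $s>0$, then $d_K(U)\le C/\log(1/\delta)$, where $C$ depends only on $t$.*

*Proof.* Let $\Lambda:=F_U-\Phi$, $M:=\sup|\Lambda|$ and $\ell:=\log(1/\delta)$. We will choose a large constant $B$ and then a much larger constant $A$. The other constants depend on neither.

Suppose that $M\ge A/\ell$, so in particular $\ell\ge A$. Choose $x_0$ with $|\Lambda(x_0)|\ge M/2$ and set $L:=1+|x_0|$. Chebyshev's inequality gives $|\Lambda(x)|\le x^{-2}$, so $L^2\le6\ell/A$. Hence $s_0:=BL^2/\ell$ is small.

First, we extend the data to complex times. With $v:=\mathrm e^{2s}-1$ and $z:=(y\mathrm e^s-U)/\sqrt v$, we have
$$\mathbb P[U_s\le y]=\mathbb E\Phi(z),\qquad\mathbb E(U_s-y)_+=\mathrm e^{-s}\,\mathbb E\big[\sqrt v\,\phi(z)-(y\mathrm e^s-U)(1-\Phi(z))\big].$$
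For $|s-s_0|\le s_0/2$ we have $|\arg\sqrt v|\le\pi/8$. Both $\Phi$ and $\phi$ are bounded within any fixed distance of the double sector $|\arg(\pm z)|\le\pi/8$. So $w$ is jointly analytic for such $s$ and all complex $y$.

At $y=t$ we have $z=(t-U)/\sqrt v+O(1)$. Thus $w(s,t)$ and $w_y(s,t)$ are bounded by $C$ on this disc, and by $\delta$ on its real diameter. The two-constants theorem bounds them by $C\delta^c$ on $|s-s_0|\le r:=s_0/4$.

Second, we propagate the bound in $y$. The function $w$ solves $w_s=w_{yy}+yw_y-w$. Therefore $W:=\mathrm e^{y^2/4}w$ solves $W_{yy}=(\partial_s+q)W$, where $q(y)=y^2/4+3/2$. Let $\mathcal I$ denote double integration along the segment from $t$ to $y$, and let $W_0:=W(s,t)+(y-t)W_y(s,t)$. Then
$$W=\sum_{j\ge0}\big(\mathcal I(\partial_s+q)\big)^jW_0 .$$
Indeed, let $\bar q$ be the maximum of $|q|$ on the segment. By Cauchy's estimates, the $j$th term at $s_0$ is at most
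$$C\delta^c(1+|y-t|)\frac{|y-t|^{2j}}{(2j)!}\sum_{i\le j}\binom ji\bar q^{\,j-i}\frac{i!}{r^i}\le C\delta^c(1+|y-t|)\,\mathrm e^{r\bar q}\,\frac{(|y-t|^2/r)^j}{j!}.$$
The same estimate, with a local bound for $W$, shows that the remainder of the iteration tends to zero. Summing gives $|w(s_0,y)|\le C\delta^c\exp(CL^2/s_0)$ for complex $|y|\le3L$. For large $B$ we conclude that $|w_y(s_0,y)|\le C\delta^{c/2}$ for $|y|\le2L$.

Third, we use a local form of Esseen's smoothing argument. From now on $v=\mathrm e^{2s_0}-1\in[2s_0,3s_0]$. We have
$$w_y(s_0,y)=\int\Lambda(x)\,\phi_v(\mathrm e^{s_0}y-x)\,dx .$$
Take $\mathrm e^{s_0}y=x_0+\mathbf iv\xi$. It follows that the Fourier transform of
$$\tilde\Lambda(x):=\Lambda(x)\exp\big(-(x-x_0)^2/(2v)\big)$$
is bounded by $C\delta^{c/2}$ for $|\xi|\le\omega:=L/v$. Let $\mathcal K$ be the Fejér probability kernel with spectrum $[-\omega,\omega]$. Since $\omega\le\ell$, we get $|\mathcal K*\tilde\Lambda|\le C\ell\delta^{c/2}$.

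For an absolute constant $b$, the kernel has mass at least $0.99$ on $[-b/\omega,b/\omega]$. Suppose that $\Lambda(x_0)\ge M/2$. The interval $[x_0,x_0+2b/\omega]$ has length at most $CBL/\ell\le1$, and $\phi\le C/L$ on it. By monotonicity of $F_U$, we have $\Lambda\ge M/2-CB/\ell\ge M/4$ on this interval. Also, $(x-x_0)^2/(2v)\le CB/\ell$ there, so $\tilde\Lambda\ge M/8$.

At the midpoint of the interval we obtain $\mathcal K*\tilde\Lambda\ge0.99M/8-0.01M\ge M/10$. If $\Lambda(x_0)\le-M/2$, we argue in the same way to the left of $x_0$. In either case $A/\ell\le C\ell\,\mathrm e^{-c\ell/2}$, which is impossible for $\ell\ge A$ when $A$ is large. ∎

**Proof of Theorem 2.** The lower bound in part 1 follows from Theorem 1. For the upper bounds we may assume that $k$ is large. Fix any unit vector $e$ and put $U:=\langle X,e\rangle$. By Lemmas 6 and 7, (A.5) holds and $\mathbb E(R-1)^2\le C/k$.

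*Upper bound in part 1.* Let $\eta$ be uniform on the unit sphere of $e^\perp$ and independent of $X$. For $\rho\in(0,1)$ and $\theta=\rho e+\sqrt{1-\rho^2}\,\eta$, we have
$$\langle X,\theta\rangle=\rho U+\sqrt{1-\rho^2}\,R'V_{k-1},\qquad R':=|X-Ue|/\sqrt{k-1},$$
with $V_{k-1}$ independent of $X$. Since $\big||X-Ue|-|X|\big|\le|U|$, we get $\mathbb E|R'-1|\le C/\sqrt k$.

Conditionally on $X$, compare $R'V_{k-1}$ with $Z=R_{k-1}^*V_{k-1}$. We use (A.6) for the indicator of $(t,\infty)$, and the Lipschitz property for $(\cdot-t)_+$. By (A.5), both functions of $\langle X,\theta\rangle$ have their Gaussian expectations. Hence Lemma 8 applies with $\delta=C/\sqrt k$ and gives $d_K(U)\le C/\log k$.

*Upper bound in part 2.* We use two classical facts about finite signed measures on the sphere, see Groemer (1996, Section 3.4). An odd measure that vanishes on all open hemispheres is zero. An even measure $\nu$ with $\int|\langle u,\theta\rangle|\,\nu(du)=0$ for all $\theta$ is zero.

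Let $\nu_0$ be the law of $X/|X|$, let $\nu_1(B):=\mathbb E[R\,1_B(X/|X|)]$, and let $\sigma$ be the uniform law. By (A.5) with $t=0$, the measure $\nu_0$ is even and the even part of $\nu_1$ is $\kappa_k\sigma$. Therefore
$$\sup_B|\nu_0(B)-\sigma(B)|\le\mathbb E|R-1|+1-\kappa_k\le C/\sqrt k .$$
Thus $U=RV$, where $V:=\sqrt k\langle X/|X|,e\rangle$ satisfies $d_K(V)\le C/\sqrt k$ by (A.6). For $\epsilon\in(0,1/2]$ we get
$$d_K(U)\le d_K(V)+2\epsilon+\mathbb P[|R-1|>\epsilon]\le C\big(k^{-1/2}+\epsilon+k^{-1}\epsilon^{-2}\big).$$
It remains to take $\epsilon=k^{-1/3}$.

*Lower bound in part 2.* Let $\Theta$ be uniform on the sphere, $V:=\sqrt k\,\Theta_1$, and $\epsilon:=c_1k^{-1/3}$. Set $\xi:=v_0/|V|$ if $2\le|V|\le2+\epsilon$, and $\xi:=1$ otherwise. By the intermediate value theorem, we can choose $v_0\in[2,2+\epsilon]$ such that $\mathbb E[\xi V^2]=\mathbb E\xi$. For small $c_1$,
$$1\le\mathbb E\xi\cdot\mathbb E\xi^{-1}\le1+C\operatorname{Var}\xi\le1+C\epsilon^3<\kappa_k^{-2}.$$
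Hence there is an independent lognormal $\zeta$, with $0<\operatorname{Var}\log\zeta\le C/k$, such that $T:=\xi\zeta$ satisfies $\mathbb ET^{-1}=1$ and $\mathbb ET=\mathbb E[TV^2]=\kappa_k^{-2}$.

Consider $X:=\kappa_k\sqrt k\,T\Theta$ under the probability measure $T^{-1}d\mathbb P$. It is symmetric and has a density. Its covariance matrix is $\kappa_k^2k\,\mathbb E[T\Theta\Theta^\top]=I$. Its first moment on $\{\langle X,\theta\rangle>0\}$ is $\kappa_k\sqrt k\,\mathbb E[\Theta1_{\{\langle\Theta,\theta\rangle>0\}}]=\phi(0)\theta$. By symmetry, its second moment there is $I/2$. Thus $X\in\mathcal G_k(\{1/2\})$.

On $\{2\le V\le2+\epsilon\}$ we have $X_1=\kappa_kv_0\zeta$. So $X_1$ falls in an interval of length $C/\sqrt k$ with probability at least $c\epsilon$. This gives $d_K(X_1)\ge ck^{-1/3}$ for large $k$. ∎

### A.3. Limit laws of the test statistics

**Proof of Corollary 1.** We may take $|\alpha|=1$. Let $t=\pm\Phi^{-1}(\tilde q)$, and let $\hat t$ be the corresponding sample quantile of $Y$. By Lemma 1 and the continuity noted before it, the density of $Y$ is continuous near $t$ and equals $\phi(t)$ at $t$. Hence $\hat t-t=O_{\mathbb P}(n^{-1/2})$.

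Let $P$ be a polynomial of degree at most $2$. By Lemma 1, $c_P:=\mathbb E[P(X)\mid Y=t]$ has its Gaussian value. The map $y\mapsto\mathbb E[(P(X)-c_P)1_{\{Y>y\}}]$ has derivative zero at $t$. The integrands form a Donsker class and are $L^2$-continuous in $y$. Write $\mathbb E_n$ for the sample mean. Asymptotic equicontinuity (van der Vaart, 1998, Lemma 19.24) gives
$$\mathbb E_n[(P(X)-c_P)1_{\{Y>\hat t\}}]=\mathbb E_n[(P(X)-c_P)1_{\{Y>t\}}]+o_{\mathbb P}(n^{-1/2}).$$
Moreover, $\mathbb E_n1_{\{Y>\hat t\}}=1-\Phi(t)+O(1/n)$ almost surely.

By the central limit theorem and the delta method, the centring and the joint limit law of the $\hat r_{A_j}$ depend only on the numbers $c_P$ and on the moments of degree at most $4$ on the three cells. These are the same as for $N_2(0,I)$, and so are the limits of $\hat\tau$ and $\hat\eta$. The statistics therefore have the same limits as under normality. ∎

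## References

Bieniek, A., Jelito, D., Pitera, M., 2026. Rigidity of conditional dispersion for Gaussian vectors and uniqueness of the 20/60/20 rule. arXiv:2612.27119.

Cholaquidis, A., 2026. Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456.

Cuesta-Albertos, J.A., Fraiman, R., Ransford, T., 2007. A sharp form of the Cramér–Wold theorem. J. Theoret. Probab. 20, 201–209.

Diaconis, P., Freedman, D., 1984. Asymptotics of graphical projection pursuit. Ann. Statist. 12, 793–815.

Diakonikolas, I., Kane, D.M., Stewart, A., 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. Proc. FOCS, 73–84.

Groemer, H., 1996. Geometric Applications of Fourier Series and Spherical Harmonics. Cambridge University Press.

Jaworski, P., Pitera, M., 2016. The 20-60-20 rule. Discrete Contin. Dyn. Syst. Ser. B 21, 1149–1166.

Jaworski, P., Pitera, M., 2017. A note on conditional covariance matrices for elliptical distributions. Statist. Probab. Lett. 129, 230–235.

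Jaworski, P., Pitera, M., 2020. A note on conditional variance and characterization of probability distributions. Statist. Probab. Lett. 163, 108800.

Jelito, D., Pitera, M., 2021. New fat-tail normality test based on conditional second moments with applications to finance. Statist. Papers 62, 2083–2108.

Klibanov, M.V., 2006. Estimates of initial conditions of parabolic equations and inequalities via lateral Cauchy data. Inverse Problems 22, 495–514.

Nagy, S., 2021. Halfspace depth does not characterize probability distributions. Statist. Papers 62, 1135–1139.

Sudakov, V.N., 1978. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. Soviet Math. Dokl. 19, 1578–1582.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.

Woźny, J., Jaworski, P., Jelito, D., Pitera, M., Wyłomańska, A., 2024. Gaussian dependence structure pairwise goodness-of-fit testing based on conditional covariance and the 20/60/20 rule. arXiv:2404.12696.
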